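# The Excess Reconstruction Error of Kernel PCA: Exact Constant without an Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove two-sided non-asymptotic bounds, with leading constant one, on the excess reconstruction error of Kernel Principal Component Analysis. They sharpen the fast-rate upper bound of Blanchard, Bousquet and Zwald into a first-order formula with an explicit remainder. They hold for every bounded kernel, with or without empirical centering, and require no gap in the spectrum.

For polynomially decaying eigenvalues we show that the formula is asymptotically exact whenever the number $d$ of components satisfies $1\ll d\ll n$, whereas expansions based on the eigengap stop near $d=\sqrt n$. Besides a moment condition, this requires a Hölder condition of exponent larger than $1/2$ on the eigenvalue counting function, and the threshold $1/2$ is sharp. We compute the limiting constant and show that it is the exact minimax constant in the Gaussian model.

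## 1 Introduction

Kernel-PCA maps a sample of size $n$ into a reproducing kernel Hilbert space and projects it on the $d$ leading eigenvectors of the empirical covariance operator. Its statistical cost is the *excess reconstruction error* $\mathcal E$: the mean squared residual of a new point, minus that of the best $d$-dimensional subspace.

Shawe-Taylor et al. (2005) obtained bounds of order $\sqrt{d/n}$. Blanchard, Bousquet and Zwald (2007; Theorem 4.2 in the manuscript version) found faster rates. For uncentered data and a kernel $k$ bounded by $M$, they proved that with probability at least $1-e^{-\xi}$,

$$
\mathcal E\le C\inf_{h\ge0}\Bigg\{\frac{h\|K_2\|_2}{n\gamma_d}+\sqrt{\frac dn\sum_{j>h}\lambda_j(K_2)}\Bigg\}+\frac{C\xi}n\Big(M+\frac{\|K_2\|_2}{\gamma_d}\Big).\tag{1}
$$

Here $K_2$ is the integral operator with kernel $k^2$, and $\gamma_d$ is a gap between distinct covariance eigenvalues at position $d$. Reiß and Wahl (2020) gave much finer upper bounds, up to constants, for sub-Gaussian data.

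For a fixed distribution and a fixed $d$ with $\lambda_d>\lambda_{d+1}$, the limit law of $n\mathcal E$ is known (Dauxois et al., 1982; Reiß and Wahl, 2020; El Hanchi et al., 2025). Its mean is

$$
\sum_{j\le d<l}\frac{\mathbb E[\phi_j^2\phi_l^2]}{\lambda_j-\lambda_l},\tag{2}
$$

where $\phi_j$ is the $j$-th principal coordinate and $\lambda_j=\mathbb E\phi_j^2$. The usual derivation needs the sampling noise to be small compared with the gap. When $\lambda_j=j^{-\alpha}$, the relative gap is of order $1/d$ and the relative noise on one entry is of order $n^{-1/2}$. The derivation therefore stops near $d=\sqrt n$, where neighbouring eigenvectors begin to mix.

We show that (2) describes the error far beyond this regime.

- For every bounded kernel, $n\mathcal E$ is bounded *above and below* by a truncated form of (2), with a factor arbitrarily close to one and an explicit remainder (Theorem 4.1). Empirical centering is included; Blanchard et al. left its combination with fast rates open.
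- For polynomial decay the formula is exact throughout $1\ll d\ll n$, with no logarithmic loss in this range, no independence between coordinates, and possibly large multiplicities (Theorem 4.2).
- The spectral condition for this has a sharp exponent, and in the Gaussian model no estimator has a smaller constant (Corollary 4.5).

For example, take $k(x,y)=\min(x,y)$ and uniform data on $[0,1]$. The right side of (1) is at least of order $\min(d^3/n,\sqrt{d/n})$. We obtain $n\mathcal E\to1/8$ in $L^1$ whenever $d\to\infty$ and $d/n\to0$.

Section 2 fixes notation. Section 3 proves the deterministic inequality on which everything rests. Section 4 states the statistical results, and Section 5 discusses earlier work and open questions. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Operators and pairs of projectors

Let $\mathcal H$ be a real separable Hilbert space of dimension larger than $d\ge1$. We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_p$ for Schatten norms, so that $\|\cdot\|_2$ is the Hilbert-Schmidt norm. We put $(f\otimes f)h=\langle f,h\rangle f$. For a compact self-adjoint operator $Y$, $\nu(u;Y)$ is the number of its eigenvalues of absolute value larger than $u$. The constants $C,c>0$ may change from line to line.

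Let $\Pi,\widehat\Pi$ be orthogonal projectors of rank $d$, and put $\Pi^\perp=I-\Pi$ and $D=\widehat\Pi-\Pi$. Then $\|D\|\le1$ and $\|D\|_2^2\le2d$. Expanding $D^2$ gives the classical identities (see Avron et al., 1994)

$$
\Pi D^2=\Pi\widehat\Pi^\perp\Pi=-\Pi D\Pi,\qquad \Pi^\perp D^2=\Pi^\perp\widehat\Pi\Pi^\perp=\Pi^\perp D\Pi^\perp.\tag{3}
$$

Moreover

$$
\|\Pi D\Pi\|_2=\|\Pi^\perp D\Pi^\perp\|_2,\tag{4}
$$

since both squares equal $d-2\operatorname{tr}(\Pi\widehat\Pi)+\operatorname{tr}[(\Pi\widehat\Pi)^2]$.

### 2.2 Main framework and assumptions

Let $\phi^{(1)},\dots,\phi^{(n)}$ be independent copies of a square-integrable random vector $\phi\in\mathcal H$. A bar denotes a sample average. We set

$$
\Sigma=\mathbb E[\phi\otimes\phi],\qquad \widehat\Sigma=\overline{\phi\otimes\phi}-\iota\,\bar\phi\otimes\bar\phi,\qquad \Delta=\widehat\Sigma-\Sigma .
$$

In the **uncentered case** $\iota=0$. In the **recentered case** $\iota=1$ and $\mathbb E\phi=0$. Kernel-PCA corresponds to $\phi=k(X,\cdot)$ in the first case and to $\phi=k(X,\cdot)-\mathbb Ek(X,\cdot)$ in the second, where $\widehat\Sigma$ is the covariance of the empirically centered features. The assumption behind (1) is the following.

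**(A)** *The reproducing kernel Hilbert space $\mathcal H$ is separable, the feature map is measurable, and $k(X,X)\le M$ almost surely.*

Let $(e_j)$ be an orthonormal eigenbasis of $\Sigma$, null vectors included, with eigenvalues $\lambda_j$. The positive eigenvalues are numbered in non-increasing order. Coordinates $\phi_j$ and entries $\Delta_{jl}$ refer to this basis. The eigenvalues of $\widehat\Sigma$ are $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$.

From now on $\Pi$ projects on $e_1,\dots,e_d$, and $\widehat\Pi$ projects on $d$ leading eigenvectors of $\widehat\Sigma$, with ties broken measurably. With $R(\Pi)=\operatorname{tr}(\Sigma\Pi^\perp)$, the excess reconstruction error is

$$
\mathcal E=R(\widehat\Pi)-R(\Pi)=-\operatorname{tr}(\Sigma D).
$$

### 2.3 The spectral window

Fix a level $\mu\in[\lambda_{d+1},\lambda_d]$ and a width $\eta>0$. These are parameters of the analysis only. Put

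$$
H=\Sigma-\mu I,\qquad A=|H|,\qquad B=\max(A,\eta).
$$

The eigenvalues of $A$ and $B$ are $a_j=|\lambda_j-\mu|$ and $b_j=\max(a_j,\eta)$. Since $\operatorname{tr}D=0$, (3) gives

$$
\mathcal E=\|A^{1/2}D\|_2^2.\tag{5}
$$

This is Lemma 2.6 of Reiß and Wahl (2020). It holds with any projector of rank $d$ in place of $\widehat\Pi$.

Split the indices into

$$
I_+=\{j:\lambda_j\ge\mu+\eta\},\qquad I_0=\{j:a_j<\eta\},\qquad I_-=\{j:\lambda_j\le\mu-\eta\}.
$$

Let $\Pi_+,\Omega,\Pi_-$ be the corresponding projectors, and let $\Theta=\Pi_++\Pi_-$. We call $I_0$ the *window* and define its cost by

$$
w=\min\Big\{\sum_{j\in I_0}a_j,\ 2d\eta\Big\}.
$$

Eigenvalues equal to $\mu$ contribute nothing to $w$. Finally, define two linear maps on Hilbert-Schmidt operators, with values in $\ell^2$ and in the Hilbert-Schmidt operators respectively:

$$
\Lambda G=\Big(\frac{G_{jl}}{\sqrt{\lambda_j-\lambda_l}}\Big)_{j\in I_+,\,l\in I_-},\qquad \Lambda'G=B^{-1/2}G\,\Omega .
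$$

## 3 General Results on Spectral Projectors

The following theorem holds for any two positive trace-class operators $\Sigma,\widehat\Sigma$. The perturbation $\Delta$ need not be small.

**Theorem 3.1.** *Let $Y=B^{-1/2}\Delta B^{-1/2}$ and $Z=A^{1/2}\Theta D$. Then $\|Z\|_2^2\le\mathcal E$ and*

$$
\Big|\sqrt{\mathcal E}-\|\Lambda\Delta\|\Big|\le2\sqrt w+8\|\Lambda'\Delta\|_2+7\|YZ\|_2.\tag{6}
$$

*Proof.* The bound on $Z$ follows from (5). Put $r=\|B^{-1/2}\Delta D\|_2$ and $q=\|\Lambda'\Delta\|_2$. Splitting (5) into blocks gives $\mathcal E=E_0+E_1+E_2+E_3$, where

$$
E_0=\sum_{j\in I_+,\,l\in I_-}(\lambda_j-\lambda_l)D_{jl}^2,\qquad E_1=\|A^{1/2}\Omega D\|_2^2,\qquad E_2=\|A^{1/2}\Theta D\Omega\|_2^2,
$$

$$
E_3=\|A^{1/2}\Pi_+D\Pi_+\|_2^2+\|A^{1/2}\Pi_-D\Pi_-\|_2^2 .
$$

We have $E_1=\sum_{j\in I_0}a_j\|De_j\|^2\le w$.

Since $H$ commutes with $\Pi$ and $H+\Delta$ commutes with $\Pi+D$,

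$$
HD-DH=(\Pi\Delta-\Delta\Pi)+D\Delta-\Delta D.\tag{7}
$$

For $j\in I_+$ and $l\in I_-$ this reads

$$
(\lambda_j-\lambda_l)D_{jl}=\Delta_{jl}+(\Delta D)_{lj}-(\Delta D)_{jl}.
$$

Divide by $\sqrt{\lambda_j-\lambda_l}=\sqrt{b_j+b_l}$ and take $\ell^2$ norms:

$$
\big|\sqrt{E_0}-\|\Lambda\Delta\|\big|\le\|B^{-1/2}\Pi_-\Delta D\|_2+\|B^{-1/2}\Pi_+\Delta D\|_2\le\sqrt2\,r .
$$

Next multiply (7) by $B^{-1/2}\Theta$ on the left and by $\Omega$ on the right. The term coming from $HD$ has Hilbert-Schmidt norm $\sqrt{E_2}$. The other terms are bounded as follows:

- $DH$ gives at most $\eta^{-1/2}\|DA\Omega\|_2\le\sqrt{E_1}$.
- $\Pi\Delta-\Delta\Pi$ gives at most $q$, because its entries are $0$ or $\pm\Delta_{jl}$.
- $D\Delta$ gives at most $\eta^{-1/2}\|\Omega\Delta D\|_2=\|B^{-1/2}\Omega\Delta D\|_2$.
- $\Delta D$ gives at most $\|B^{-1/2}\Theta\Delta D\|_2$.

Hence $\sqrt{E_2}\le\sqrt w+q+\sqrt2\,r$. Lemma 3.2 below gives $E_3\le13r^2$. Since $0\le\sqrt{\mathcal E}-\sqrt{E_0}\le\sqrt{E_1}+\sqrt{E_2}+\sqrt{E_3}$ and $2\sqrt2+\sqrt{13}<7$, we obtain

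$$
\big|\sqrt{\mathcal E}-\|\Lambda\Delta\|\big|\le2\sqrt w+q+7r .
$$

Writing $D=\Omega D+\Theta D$ shows that $r\le q+\|YZ\|_2$. □

It remains to bound $E_3$. The difficulty is that the empirical cut-off level may lie far outside the window.

**Lemma 3.2.** $E_3\le13r^2$.

*Proof.* Choose $s$ with $\widehat\lambda_{d+1}\le\mu+s\le\widehat\lambda_d$. Then $(H+\Delta-s)\widehat\Pi$ and $(s-H-\Delta)\widehat\Pi^\perp$ are positive operators. For $F\in\{\Pi,\Pi_+,\Pi^\perp,\Pi_-\}$, let $D_F=FD^2F\succeq0$ and $x_F=\|B^{1/2}D_F\|_2$. By (3),

$$
E_3=x_{\Pi_+}^2+x_{\Pi_-}^2\le x_\Pi^2+x_{\Pi^\perp}^2 .
$$

If $F\preceq\Pi^\perp$, then $D_F=F\widehat\Pi F$ and $\widehat\Pi F=DF$. Therefore

$$
0\le\operatorname{tr}\big[D_F(H+\Delta-s)\widehat\Pi\big]=-\operatorname{tr}\big[(A+s)D_F^2\big]+\operatorname{tr}(D_F\Delta D).
$$

If $F\preceq\Pi$, then $D_F=F\widehat\Pi^\perp F$ and $\widehat\Pi^\perp F=-DF$. Therefore

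$$
0\le\operatorname{tr}\big[D_F(s-H-\Delta)\widehat\Pi^\perp\big]=-\operatorname{tr}\big[(A-s)D_F^2\big]+\operatorname{tr}(D_F\Delta D).
$$

By the Cauchy-Schwarz inequality,

$$
\operatorname{tr}\big[(A\pm s)D_F^2\big]\le r\,x_F,\tag{8}
$$

with the sign $+$ for $F\preceq\Pi^\perp$ and $-$ for $F\preceq\Pi$.

If $|s|\le\eta/2$, then $A\pm s\succeq B/2$ on the range of $\Theta$. Thus (8) gives $x_{\Pi_+},x_{\Pi_-}\le2r$, and $E_3\le8r^2$.

If $s>\eta/2$, then $A+s\succeq B/2$ everywhere. Thus (8) gives $x_{\Pi^\perp}\le2r$ and $s\|D_{\Pi^\perp}\|_2^2\le2r^2$. By (4), also $s\|D_\Pi\|_2^2\le2r^2$. Since $B\preceq(A-s)+3s$, (8) with $F=\Pi$ yields $x_\Pi^2\le rx_\Pi+6r^2$. Hence $x_\Pi\le3r$ and $E_3\le13r^2$.

If $s<-\eta/2$, exchange the roles of $\Pi$ and $\Pi^\perp$. □

**Remark.** Even the crudest use of (6) recovers the complexity term of (1). It gives $\mathcal E\le C(w+\|\Delta\|_2^2/\eta)$, and in the uncentered case $\mathbb E\|\Delta\|_2^2\le\operatorname{tr}K_2/n$. Take $\mu=(\lambda_d+\lambda_{d+1})/2$, and either $\eta=\gamma_d/2$, so that $w=0$, or $\eta^2=\operatorname{tr}K_2/(nd)$. Then

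$$
\mathbb E\mathcal E\le C\min\Big\{\frac{\operatorname{tr}K_2}{n\gamma_d},\sqrt{\frac{d\operatorname{tr}K_2}n}\Big\},
$$

a bound of the type in Reiß and Wahl (2020, Proposition 2.2). Up to a constant it is at most the infimum in (1), because for every $h$ either $h\|K_2\|_2$ or $\sum_{j>h}\lambda_j(K_2)$ is at least $\operatorname{tr}K_2/2$. The gain in the next section comes from showing that the right side of (6) is of lower order than $\|\Lambda\Delta\|$.

## 4 Application to Kernel-PCA

The results of Sections 4.1 and 4.2 hold in both the uncentered and the recentered case. Put $\psi=\Lambda(\phi\otimes\phi)$ and $\psi'=\Lambda'(\phi\otimes\phi)$, and note that $\mathbb E\psi=0$. The leading term is

$$
S=\mathbb E\|\psi\|^2=\sum_{j\in I_+,\,l\in I_-}\frac{\mathbb E[\phi_j^2\phi_l^2]}{\lambda_j-\lambda_l},
$$

which is (2) with the window removed.

### 4.1 A two-sided bound for every bounded kernel

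The remainder involves

$$
W=\mathbb E\|\psi'\|_2^2=\sum_{j}\sum_{l\in I_0}\frac{\mathbb E[\phi_j^2\phi_l^2]}{b_j},\qquad U=\operatorname{ess\,sup}\sum_j\frac{\phi_j^2}{b_j},
$$

and $\tau^2$, the larger of $\sup_f\mathbb E\langle f,\psi\rangle^2$ and $\sup_f\mathbb E\langle f,\psi'\rangle^2$ over unit vectors $f$ of the respective spaces. We have $U\le4M/\eta$, and Lemma A.1 gives $\tau^2\le(\mu+\eta)U$.

**Theorem 4.1.** *There is a universal constant $C$ with the following property. Assume* **(A)**. *Let $n,d\ge1$, $\xi\ge1$, $\varepsilon\in(0,1]$ and $\mu\in[\lambda_{d+1},\lambda_d]$. Let $\eta$ be any width such that*

$$
C\,(1+\mu/\eta)\,U\,(\xi+\log n)\le\varepsilon^2n.\tag{9}
$$

*Then, with probability at least $1-e^{-\xi}$,*

$$
\Big|\sqrt{n\mathcal E}-\sqrt S\Big|\le\varepsilon\sqrt S+C\Big(\sqrt{nw+W+\tau^2\xi}+\frac{\sqrt{\mu+\eta}\;U\xi}{\varepsilon\sqrt n}\Big).\tag{10}
$$

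The proof is in Appendix A.1.

**Comments.** Condition (9) does not restrict $n$, $d$ or the distribution. Since $U\le4M/\eta$, it holds for every large enough $\eta$. The width is thus set by the noise, and the eigenvalues in the window may be arbitrarily close or equal.

If $\lambda_d>\lambda_{d+1}$ and $n$ is large, one can take $\mu$ at the middle of the gap and $\eta$ equal to half the gap. Then $w=W=0$ and $S$ is the full sum (2). The term $\tau^2\xi$ is necessary, since the limiting upper quantiles of $n\mathcal E$ have order $S+\tau^2\xi$ (El Hanchi et al., 2025, Corollary 1).

### 4.2 Polynomial decay: the whole range $1\ll d\ll n$

We now show that the remainder is negligible in the standard nonparametric setting, and we remove the logarithm in (9). Boundedness is not needed here.

Let $m\ge0$ be the multiplicity of $\mu$ as an eigenvalue, and let $\gamma=\min\{a_j:a_j>0\}$. Choose

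$$
\eta=\theta\mu,\qquad \theta=\min\big\{\tfrac12,\ \max\{(d/n)^{2/3},\gamma/\mu\}\big\}.
$$

Assumption **(P)** has parameters $\alpha>1$, $\beta\in(0,1)$ and $\kappa\ge1$:

**(P1)** $\kappa^{-1}j^{-\alpha}\le\lambda_j\le\kappa j^{-\alpha}$ *for all $j\ge1$.*

**(P2)** $\mathbb E\exp\big(\|F\phi\|^2/(\kappa\operatorname{tr}F\Sigma)\big)\le2$ *for the projector $F$ on each eigenspace of $\Sigma$ with positive eigenvalue.*

**(P3)** $\#\{j:|\lambda_j-\mu|<t\mu\}\le\kappa\,d\,t^\beta$ *for $\theta\le t\le1/2$.*

**Theorem 4.2.** *Assume* **(P)** *with $\beta>1/2$. There are $c,C>0$, depending only on $\alpha,\beta,\kappa$, such that for $d\le cn$,*

$$
\mathbb E\,|n\mathcal E-S|\le C\,d^{2-\alpha}\Big(\frac dn+\frac{m+1}d\Big)^{(2\beta-1)/9}.
$$

**Corollary 4.3.** *Suppose that $\lambda_j\sim Lj^{-\alpha}$, that* **(P2)** *holds, and that the variables $\|F\phi\|^2$ for distinct eigenspaces are uncorrelated. Let $d\to\infty$ and $d/n\to0$, with* **(P3)** *holding for fixed $\kappa$ and $\beta>1/2$. Then*

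$$
\frac{n\,\mathcal E}{d^{2-\alpha}}\longrightarrow L\,c_\alpha\quad\text{in }L^1,\qquad c_\alpha=\frac{\pi\cot(\pi/\alpha)}{\alpha(\alpha-2)},\qquad c_2=\frac{\pi^2}8 .
$$

The proofs are in Appendix A.2.

**Comments.** Condition (P2) concerns eigenspaces only and is weaker than sub-Gaussianity of $\phi$. It holds for Gaussian data, for uniformly bounded eigenfunctions, and whenever each $\|F\phi\|$ is constant.

In the last two cases $U\le C\operatorname{tr}(B^{-1}\Sigma)$. Estimate (12) below then shows that Theorem 4.1 also applies, with the same window, once $n/d$ exceeds a constant times a fixed power of $(\xi+\log n)/\varepsilon^2$.

Under (P1), condition (P3) holds at most levels. Let $s\le\lambda_1/3$, and for $\mu\in[s,2s]$ take $d=\#\{j:\lambda_j>\mu\}\asymp s^{-1/\alpha}$. Apply the Hardy-Littlewood maximal inequality to the counting measure of the eigenvalues in $[s/2,3s]$. It shows that (P3) holds with constant $\kappa'$ outside a set of $\mu$ of length at most $Cs/\kappa'$.

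In the following examples, (P3) holds for every $d$ and every $\beta<1$, with $\mu=(\lambda_d+\lambda_{d+1})/2$.

- For $k(x,y)=\min(x,y)$ and uncentered uniform data on $[0,1]$, we have $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$. The variables $\phi_j^2=\lambda_j\{1-\cos((2j-1)\pi X)\}$ are uncorrelated, so $n\mathcal E\to1/8$. The same limit holds for functional PCA of Brownian motion.
- Take uniform data on the sphere $\mathbb S^p$ and the kernel with eigenvalue $(1+\ell)^{-\alpha p}$ on harmonics of degree $\ell$. Each $\|F\phi\|$ is constant by the addition theorem. Near $\mu$, the relative spacings are of order $d^{-1/p}$ and the multiplicities of order $d^{1-1/p}$, which gives (P3). Corollary 4.3 applies even when $d$ cuts through an eigenspace.

### 4.3 Optimality

Put

$$
s_{jl}=\frac{\lambda_j\lambda_l}{\lambda_j-\lambda_l},\qquad S^\circ=\sum_{j\in I_+,\,l\in I_-}s_{jl},\qquad T=\operatorname{tr}(B^{-1}\Sigma),\qquad g=1+\frac\mu\eta .
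$$

Note that $\|B^{-1}\Sigma\|\le g$. The next bound is a variant of Theorem 4 of Wahl (2021), arranged to avoid its factor $1/3$. The method of proof is his.

**Proposition 4.4.** *Fix a summable positive spectrum $(\lambda_j)$ and any $\mu,\eta$ as in Section 2.3. For every estimator with values in the projectors of rank $d$, the supremum of its expected excess error over centered Gaussian laws with this spectrum is at least $S^\circ/(n+2gT)$.*

**Corollary 4.5.**

*(i) For a spectrum and a sequence $(d,n)$ as in Corollary 4.3, the minimax expected excess error over centered Gaussian laws with that spectrum is $(1+o(1))\,Lc_\alpha d^{2-\alpha}/n$, and PCA attains it.*

*(ii) For each $\beta\in(0,1/2)$ there is a sequence of Gaussian laws satisfying* **(P)** *with fixed parameters, with $d\to\infty$, $d/n\to0$ and $m=0$, such that $S=O(d^{2-\alpha})$ but $n\,\mathbb E\mathcal E/d^{2-\alpha}\to\infty$.*

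The proofs are in Appendix A.3.

## 5 Conclusion and Discussion

**Comparison with previous work.** The non-asymptotic main results of Blanchard et al. (2007), Reiß and Wahl (2020) and Milbradt and Wahl (2019) are upper bounds up to constants. From Reiß and Wahl we take identity (5) and the idea of treating the eigenvalues near $\mu$ separately. For $\lambda_j=j^{-\alpha}$ they conjectured an upper bound of order $d^{2-\alpha}/n$ when $d^2\log(ed)\le cn$. Theorem 4.2 identifies the leading term itself, for all $1\ll d\ll n$.

Linear expansions of empirical projectors were given by Reiß and Wahl (2020), Wahl (2019) and Jirak and Wahl (2022). Our operator $Y$ is modelled on their weighted perturbations. There the weight is regularized at the eigengap, and the expansion is useful when the perturbation is small at that scale. In (6) the scale $\eta$ is free, and the eigenvectors in the window may be completely mixed. The use of (7) and of positivity goes back to Davis and Kahan (1970).

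El Hanchi et al. (2025) bound $n\mathcal E$ in finite dimension by a multiple of (2) divided by the failure probability. They need a positive gap and a sample size growing like its inverse square, and they list both requirements as limitations. For bounded data, Theorem 4.1 replaces both by the choice of a window, and adds a lower bound.

Dinh et al. (2026) obtain a first-order equivalent of the excess error for a separated leading block of bounded size. Green and Romanov (2024) and Cheng (2026) give exact risk formulas for spectral regression methods by random matrix techniques. These concern a different loss, at the scale where the effective dimension is comparable to $n$.

**Open issues.** The remainder in (10) is not negligible for every kernel. If $\phi$ takes its values in an orthonormal set, then $S=0$ and the whole error comes from exchanges of eigenvalues across $\mu$. We do not treat $d$ proportional to $n$ or the boundary case $\beta=1/2$, and the exponent in Theorem 4.2 is not optimized. Exact minimaxity is proved only for the Gaussian model. A version of (10) computable from the Gram matrix would also be of interest.

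## A Additional proofs

Throughout this appendix $\zeta=B^{-1/2}\phi$. The probabilistic tools are collected in Appendix B.

### A.1 Proofs for Section 4.1

**Lemma A.1.** *For $v\in\mathcal H$,*

$$
\|\Lambda(v\otimes v)\|\le\sqrt\mu\,\|B^{-1/2}v\|^2,\qquad \|\Lambda'(v\otimes v)\|_2\le\sqrt\eta\,\|B^{-1/2}v\|^2 .
$$

*For unit vectors $f$ and $u>0$,*

$$
\mathbb E\big[\langle f,\psi\rangle^2\mathbf 1_{\|\zeta\|^2\le u}\big]\le\mu u,\qquad \mathbb E\big[\langle f,\psi'\rangle^2\mathbf 1_{\|\zeta\|^2\le u}\big]\le(\mu+\eta)u .
$$

*Proof.* For $j\in I_+$ and $l\in I_-$ we have $a_l\le\mu$. Hence $1/(a_j+a_l)\le\mu/(a_ja_l)$, which gives the first bound. The second follows from $\|\Omega v\|\le\sqrt\eta\,\|B^{-1/2}v\|$.

For the third, the Cauchy-Schwarz inequality in $l$ gives

$$
\langle f,\psi\rangle^2\le\|\zeta\|^2\sum_l\Big(\sum_jf_{jl}\sqrt{\tfrac{a_l}{a_j+a_l}}\,\phi_j\Big)^2 .
$$

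The $\phi_j$ are orthogonal in $L^2$, and $a_l\lambda_j\le\mu(a_j+a_l)$. So the sum over $l$ has expectation at most $\mu$.

Finally, $\langle f,\psi'\rangle^2\le\|\zeta\|^2\|f\Omega\phi\|^2$ and $\mathbb E\|f\Omega\phi\|^2\le\mu+\eta$. □

**Proof of Theorem 4.1.** Put $b=\sqrt{\mu+\eta}\,U$. Each of the following four bounds holds with probability at least $1-e^{-\xi}/4$.

1. $\iota\|\bar\zeta\|^2\le CU\xi/n$. This follows from (16) and Markov's inequality.
2. $\|\overline{\zeta\otimes\zeta}-B^{-1}\Sigma\|\le\varepsilon/56$. Indeed, Lemma B.1 and (9) bound the failure probability by $Cn\exp(-c\varepsilon^2n/(gU))$, which is small enough if the constant in (9) is large.
3. $\big|\|\bar\psi\|-\sqrt{S/n}\big|\le\frac\varepsilon4\sqrt{S/n}+C\big(\tau\sqrt{\xi/n}+b\xi/(\varepsilon n)\big)$. This is (15), with Lemma A.1.
4. $\|\overline{\psi'}-\mathbb E\psi'\|_2\le C\big(\sqrt{W/n}+\tau\sqrt{\xi/n}+b\xi/n\big)$, for the same reason.

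Work on the intersection of these events. Bounds 1 and 2 together with (9) give $\|Y\|\le\varepsilon/28$, so $7\|YZ\|_2\le\frac\varepsilon4\sqrt{\mathcal E}$. Moreover

$$
\Lambda\Delta=\bar\psi-\iota\Lambda(\bar\phi\otimes\bar\phi),\qquad \Lambda'\Delta=\overline{\psi'}-\mathbb E\psi'-\iota\Lambda'(\bar\phi\otimes\bar\phi).\tag{11}
$$

By Lemma A.1 and bound 1, both centering terms have norm at most $Cb\xi/n$.

Let $\mathcal R$ be the second term on the right of (10), and let $y=|\sqrt{n\mathcal E}-\sqrt S|$. Theorem 3.1 gives

$$
y\le\tfrac\varepsilon4\big(\sqrt{n\mathcal E}+\sqrt S\big)+\mathcal R\le\tfrac\varepsilon4\,y+\tfrac\varepsilon2\sqrt S+\mathcal R .
$$

Hence $y\le\varepsilon\sqrt S+2\mathcal R$. □

### A.2 Proofs for Section 4.2

**Proof of Theorem 4.2.** Constants depend only on $\alpha,\beta,\kappa$. Put

$$
x=\frac dn,\qquad \rho=\frac{2\beta-1}9,\qquad \varepsilon=x^\rho,\qquad \delta=\Big(x+\frac{m+1}d\Big)^\rho,\qquad \sigma=\mu d^2\asymp d^{2-\alpha}.
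$$

We take $x$ so small that $7\varepsilon\le1/2$. Then $\theta\ge x^{2/3}$. By (P3), $\delta\le C$.

**Step 1: spectral sums.** By (P1), $\mathcal N(t):=\sum_j\lambda_j/(\lambda_j+t)\le Ct^{-1/\alpha}$. The indices with $a_j\ge\mu/2$ satisfy $\lambda_j+\mu\le5a_j$, so they contribute at most $5\mathcal N(\mu)\le Cd$ to $T$.

By (P3), $\#\{j:b_j<t\mu\}\le\kappa dt^\beta$ for all $t\le1/2$. This set is empty if $t\le\theta$ or $\kappa dt^\beta<1$. The dyadic shell $t\mu/2\le b_j<t\mu$ therefore contributes at most $Cdt^{\beta-1}$ to $T$. Summing over the nonempty shells and using $g\le2/\theta$ gives

$$
T\le C\min\{d\theta^{\beta-1},d^{1/\beta}\},\qquad \frac{gT}n\le Cx\theta^{\beta-2}\le C\varepsilon^3,\qquad \frac{T^2}n\le Cd\,x^{1/3}.\tag{12}
$$

Now consider pairs $(j,l)\in I_+\times I_-$, and let $t\le1/2$. At most $(\kappa dt^\beta)^2$ pairs have $t\mu/2\le\max(a_j,a_l)<t\mu$, and each of them has $s_{jl}\le3\mu/t$. Since $\beta>1/2$, dyadic summation gives the first bound below. The second follows from $\lambda_j=\mu+a_j$:

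$$
\sum_{\max(a_j,a_l)<t\mu}s_{jl}\le C\sigma t^{2\beta-1},\qquad\quad s_{jl}\le(1+1/t)\lambda_l\ \text{ if }\max(a_j,a_l)\ge t\mu.\tag{13}
$$

Taking $t=1/2$ yields $S^\circ\le C\sigma$. Group the terms of $\|\psi\|^2$ by pairs of eigenspaces. Minkowski's inequality, Cauchy-Schwarz and (P2) then give

$$
S\le(\mathbb E\|\psi\|^4)^{1/2}\le CS^\circ\le C\sigma.\tag{14}
$$

**Step 2: the window and the centering.** Let $N=|I_0|\le\kappa d\theta^\beta$. There are two cases.

- If $\theta=x^{2/3}$, then $nw\le nN\theta\mu\le C\sigma\varepsilon^3$ and $\mu NT\le C\sigma\theta^{2\beta-1}=C\sigma\varepsilon^6$.
- Otherwise $\eta\le\gamma$, so $w=0$ and $N=m$. Then $\mu NT\le C\sigma(m/d)\theta^{\beta-1}\le C\sigma(m/d)^{2-1/\beta}$.

In both cases $nw+\mu NT\le C\sigma\delta^2$. By (11), Cauchy-Schwarz, (16) and Lemma B.2(a),

$$
n\,\mathbb E\|\Lambda'\Delta\|_2^2\le CT\operatorname{tr}(\Omega\Sigma)\le C\mu NT\le C\sigma\delta^2 .
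$$

Similarly, with Lemma A.1 and (12),

$$
n\,\mathbb E\|\Lambda\Delta-\bar\psi\|^2\le\iota\,n\mu\,\mathbb E\|\bar\zeta\|^4\le C\mu T^2/n\le C\sigma\delta^2 .
$$

**Step 3: the bound $\mathbb E\|Z\|_4^4\le Cd\mu^2$.** Write $Z=A^{1/2}\Pi_-\widehat\Pi-Z_+$ with $Z_+=A^{1/2}\Pi_+\widehat\Pi^\perp$. The first operator has rank at most $d$ and norm at most $\sqrt\mu$. It remains to bound $\mathbb E\operatorname{tr}\Xi^2$, where $\Xi=Z_+^*Z_+\preceq\widehat\Pi^\perp\Sigma\widehat\Pi^\perp$ has rank at most $d$.

Let $t\ge t_0:=\max(\mu,2\widehat\lambda_{d+1})$. Let $f$ be a unit vector in the span of the eigenvectors of $\Xi$ with eigenvalue above $t$. Then $\widehat\Pi f=0$, $\langle f,\Sigma f\rangle>t$ and $\langle f,\widehat\Sigma f\rangle\le t/2$. Hence

$$
-\langle f,\Delta f\rangle>\tfrac14\langle f,(\Sigma+t)f\rangle .
$$

By the min-max principle, $\nu(t;\Xi)\le\nu(1/4;Y_t)$, where $Y_t=(\Sigma+t)^{-1/2}\Delta(\Sigma+t)^{-1/2}$.

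Apply Lemma B.2(b) with norm bound $1$ and trace bound $Cd(\mu/t)^{1/\alpha}\ge\mathcal N(t)$. Since $n\ge d$, for every deterministic $t\ge\mu$ it gives

$$
\mathbb E\,\nu(1/4;Y_t)\le Cd\exp\big(-c(t/\mu)^{1/(2\alpha)}\big).
$$

Therefore

$$
\mathbb E\operatorname{tr}\Xi^2\le d\,\mathbb Et_0^2+\int_\mu^\infty2t\,\mathbb E\,\nu(1/4;Y_t)\,dt\le d\,\mathbb Et_0^2+Cd\mu^2 .
$$

To bound $t_0$, note that $\overline{\phi\otimes\phi}\succeq\widehat\Sigma\succeq\widehat\lambda_{d+1}\widehat\Pi$. By Ky Fan's principle and (P1),

$$
\frac1n\sum_i\|(\Sigma+\mu)^{-1/2}\phi^{(i)}\|^2\ge\widehat\lambda_{d+1}\sum_{j\le d}\frac1{\lambda_j+\mu}\ge\frac{c\,d\,\widehat\lambda_{d+1}}\mu .
$$

By Lemma B.2(a), the left side has $L^2$ norm at most $C\mathcal N(\mu)\le Cd$. So $\mathbb Et_0^2\le C\mu^2$, which proves the claim.

**Step 4: linearization.** Let $Y_>$ be the spectral part of $Y$ whose eigenvalues exceed $\varepsilon$ in absolute value. For $u\ge\varepsilon$, (12) gives

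$$
\frac nT\min(u^2/g,u)\ge\frac{nu\varepsilon}{gT}\ge\frac{cu}{\varepsilon^2}.
$$

Lemma B.2(b) and (12) then yield $\mathbb E\,\nu(u;Y)\le Cd\,u^{-2}e^{-c\sqrt u/\varepsilon}$. Consequently

$$
\mathbb E\|Y_>\|_4^4=\varepsilon^4\,\mathbb E\,\nu(\varepsilon;Y)+\int_\varepsilon^\infty4u^3\,\mathbb E\,\nu(u;Y)\,du\le Cd\,e^{-c/\sqrt\varepsilon}\le Cd\,x^4 .
$$

We have $\|YZ\|_2\le\varepsilon\sqrt{\mathcal E}+\|Y_>\|_4\|Z\|_4$. By Step 3 and Cauchy-Schwarz, the last product has $L^2$ norm at most $Cx\sqrt{d\mu}=C\sqrt{\sigma x/n}$.

Put $Q=n\|\bar\psi\|^2$, so that $\mathbb EQ=S$. Theorem 3.1 and Step 2 give

$$
\big\|\sqrt{n\mathcal E}-\sqrt Q\big\|_{L^2}\le7\varepsilon\big\|\sqrt{n\mathcal E}\big\|_{L^2}+C\delta\sqrt\sigma .
$$

Since $\mathcal E\le\operatorname{tr}\Sigma$ is bounded and $7\varepsilon\le1/2$, this and (14) imply $n\,\mathbb E\mathcal E\le C\sigma$. The right side is thus at most $C\delta\sqrt\sigma$. By Cauchy-Schwarz, $\mathbb E|n\mathcal E-Q|\le C\sigma\delta$.

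**Step 5: concentration of $Q$.** Let $\Gamma$ be the covariance operator of $\psi$. Expanding $Q$ into diagonal and off-diagonal terms gives

$$
\operatorname{Var}Q\le\frac{\mathbb E\|\psi\|^4}n+2\operatorname{tr}\Gamma^2\le\frac{C\sigma^2}n+2\|\Gamma\|S .
$$

By Lemma A.1, $\|\Gamma\|\le\mu u+\mu\,\mathbb E\big[\|\zeta\|^4\mathbf 1_{\|\zeta\|^2>u}\big]$ for every $u>0$. Take $u=CT\log(ed)$ with $C$ large. Lemma B.2(a) and (12) give

$$
\|\Gamma\|\le C\mu\,d^{1/\beta}\log(ed)\le C\sigma d^{-2\rho},
$$

because $2-1/\beta>2\rho$. Hence $\mathbb E|Q-S|\le C\sigma\delta$. □

**Proof of Corollary 4.3.** The uncorrelatedness gives $S=S^\circ$. From $\lambda_j\sim Lj^{-\alpha}$ we get (P1), $\mu\sim Ld^{-\alpha}$, $m/d\to0$ and $\gamma/\mu\to0$. In particular $\theta\to0$. By Theorem 4.2, it suffices to find the limit of $d^{\alpha-2}S^\circ$.

Write this sum as an integral over $0<y<1<z$, with $j=\lceil dy\rceil$ and $l=\lceil dz\rceil$. The integrand $d^\alpha s_{jl}\mathbf 1_{j\in I_+,\,l\in I_-}$ tends to $L/(z^\alpha-y^\alpha)$.

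Fix $t\le1/2$. By (13), the integrand is at most $C(1+1/t)z^{-\alpha}$ where $\max(a_j,a_l)\ge t\mu$, and the remaining region contributes at most $Ct^{2\beta-1}$. Dominated convergence, followed by $t\to0$, gives the limit

$$
L\int_0^1\!\!\int_1^\infty\frac{dz\,dy}{z^\alpha-y^\alpha}=L\sum_{p\ge0}\frac1{(p\alpha+1)(p\alpha+\alpha-1)}=Lc_\alpha .
$$

The last equality is the partial fraction expansion of the cotangent. □

### A.3 Proofs for Section 4.3

**Proof of Proposition 4.4.** Fix $p>d$. Let $O$ be Haar distributed on the orthogonal group of $\operatorname{span}(e_1,\dots,e_p)$, extended by the identity. Given $O$, draw the sample from $N(0,O\Sigma O^*)$.

For an estimator $\widetilde\Pi$, put $D=O^*\widetilde\Pi O-\Pi$ and $t_j=\mathbb E\|De_j\|^2$. By (5), its average excess error is

$$
\mathcal E_*=\sum_ja_jt_j\ \ge\sum_{j\in I_+,\,l\in I_-}(\lambda_j-\lambda_l)\,\mathbb ED_{jl}^2 .
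$$

Take $j\in I_+$ and $l\in I_-$ with $l\le p$. Multiply $O$ on the right by the rotation of angle $u$ in the plane $(e_j,e_l)$, both in the law of the sample and in the definition of $D$. By invariance of Haar measure, $\mathbb ED_{jl}$ does not depend on $u$. The integrand is bounded and the likelihood ratio is that of a smooth finite-dimensional Gaussian family, so we may differentiate at $u=0$. With (3) this gives

$$
\big|\mathbb E[D_{jl}\dot\ell\,]\big|=\big|\mathbb E(O^*\widetilde\Pi O)_{jj}-\mathbb E(O^*\widetilde\Pi O)_{ll}\big|=|1-t_j-t_l| .
$$

Here the score is

$$
\dot\ell=\pm(\lambda_l^{-1}-\lambda_j^{-1})\sum_i\langle\phi^{(i)},Oe_j\rangle\langle\phi^{(i)},Oe_l\rangle,
$$

and it has variance $n(\lambda_j-\lambda_l)/s_{jl}$. By Cauchy-Schwarz,

$$
n(\lambda_j-\lambda_l)\,\mathbb ED_{jl}^2\ge s_{jl}(1-2t_j-2t_l).
$$

Also $\sum_ls_{jl}\le\lambda_jT\le gTa_j$, and likewise $\sum_js_{jl}\le gTa_l$. Summing over the pairs gives

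$$
n\mathcal E_*\ge\sum_{j\in I_+,\ l\in I_-,\ l\le p}s_{jl}-2gT\mathcal E_* .
$$

Bound $\mathcal E_*$ by the supremum in the statement and let $p\to\infty$. □

**Proof of Corollary 4.5.** (i) The risk of PCA is the same for all these laws and is given by Corollary 4.3. The lower bound follows from Proposition 4.4, since $gT/n\to0$ by (12).

(ii) Let $n=d^2$, $\theta=d^{-2/3}$ and $N=\lfloor d\theta^\beta\rfloor$. Start from $\lambda_j=j^{-\alpha}$ and $\mu=(\lambda_d+\lambda_{d+1})/2$. Move the $N$ eigenvalues just above $\mu$ to $\mu(1+\theta/2)$, and the $N$ just below to $\mu(1-\theta/2)$.

The other eigenvalues are at distance at least $c\mu\theta^\beta$ from $\mu$, so the order is preserved for large $d$. Assumption (P) holds with this $\theta$, because the count in (P3) is at most $2N+Cdt$. The sum $S$ involves only unmoved eigenvalues, so $S=O(d^{2-\alpha})$.

Now apply Proposition 4.4 with the smaller width $\theta\mu/2$. For this width,

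$$
S^\circ\ge cN^2\mu/\theta,\qquad T\le C(N/\theta+d\log d)\le CN/\theta,\qquad n=d\theta^{-3/2}\le CN/\theta^2 .
$$

The risk of PCA is invariant under rotations, so

$$
\mathbb E\mathcal E\ge cN\theta\mu\ge c\,\theta^{\beta-1/2}\,\frac{d^{2-\alpha}}n .
$$

Since $\beta<1/2$, the factor $\theta^{\beta-1/2}$ tends to infinity. □

## B Concentration inequalities

We use two known facts about averages of $n$ independent copies of a centered random vector $\chi$ in a separable Hilbert space.

The first is Talagrand's inequality (Bousquet, 2002; Klein and Rio, 2005). Suppose that $\|\chi\|\le b$ and $\mathbb E\langle f,\chi\rangle^2\le\tau^2$ for all unit $f$. For $\xi\ge1$, with probability at least $1-e^{-\xi}$,

$$
\big|\|\bar\chi\|-\mathbb E\|\bar\chi\|\big|\le C\sqrt{(\tau^2+b\,\mathbb E\|\bar\chi\|)\,\xi/n}+Cb\xi/n .
$$

Let $v^2=\mathbb E\|\chi\|^2/n$. Then $0\le v-\mathbb E\|\bar\chi\|\le(\operatorname{Var}\|\bar\chi\|)^{1/2}$. Integrating the tail bounds the last quantity by a constant times the right side at $\xi=1$. Hence, on the same event and for $\varepsilon\in(0,1]$,

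$$
\big|\|\bar\chi\|-v\big|\le\varepsilon v+C\big(\tau\sqrt{\xi/n}+b\xi/(\varepsilon n)\big).\tag{15}
$$

The second follows from symmetrization, the Khintchine-Kahane inequality and Minkowski's inequality. For $p\ge2$,

$$
(\mathbb E\|\bar\chi\|^p)^{1/p}\le2\sqrt{p/n}\;(\mathbb E\|\chi\|^p)^{1/p}.\tag{16}
$$

The next lemma is the argument of Minsker (2017), used here to count eigenvalues. Counting them, instead of bounding the largest, is what removes the logarithm in Theorem 4.2.

**Lemma B.1.** *Let $\zeta$ be a random vector with $\|\zeta\|^2\le U$ and $\|\mathbb E\,\zeta\otimes\zeta\|\le g$. Let $Y=\overline{\zeta\otimes\zeta}-\mathbb E\,\zeta\otimes\zeta$. For $u>0$,*

$$
\mathbb E\,\nu(u;Y)\le\frac{C\,\mathbb E\|\zeta\|^4}{nu^2}\exp\Big(-\frac n{8U}\min(u^2/g,u)\Big).
$$

*Proof.* By finite-rank compression and Fatou's lemma, we may assume that the dimension is finite. Write $\pm Y=\sum_iY_i$ with independent centered terms of norm at most $U/n$. The operator $V=\sum_i\mathbb EY_i^2$ satisfies $\|V\|\le Ug/n$ and $\operatorname{tr}V\le\mathbb E\|\zeta\|^4/n$.

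By Tropp (2012, Lemma 3.4),

$$
\mathbb E\operatorname{tr}e^{\pm tY}\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{tY_i}\Big).
$$

For $0<t\le n/U$ we have $\log\mathbb Ee^{tY_i}\preceq t^2\,\mathbb EY_i^2$. With $f(y)=e^y-1-y\ge0$, it follows that

$$
\mathbb E\operatorname{tr}f(\pm tY)\le\operatorname{tr}(e^{t^2V}-I)\le t^2(\operatorname{tr}V)\,e^{t^2Ug/n}.
$$

Take $t=\frac n{2U}\min(u/g,1)$ and $y=tu$. Then

$$
\mathbb E\,\nu(u;Y)\le\frac{2\operatorname{tr}V}{u^2}\cdot\frac{y^2e^{y/2}}{f(y)}\le\frac{C\operatorname{tr}V}{u^2}\,e^{-y/4}.\qquad\square
$$

**Lemma B.2.** *Assume* **(P2)**. *Let $h$ be a bounded nonnegative function with $\|h(\Sigma)^2\Sigma\|\le g$ and $\operatorname{tr}(h(\Sigma)^2\Sigma)\le T$. Put $\zeta=h(\Sigma)\phi$.*

*(a) $\mathbb E\exp\big(\|\zeta\|^2/(\kappa T)\big)\le2$.*

*(b) For $u>0$ and $z=\frac nT\min(u^2/g,u)$, with constants depending only on $\kappa$,*

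$$
\mathbb E\,\nu\big(u;h(\Sigma)\Delta h(\Sigma)\big)\le\frac{CT^2}{nu^2}\,e^{-c\sqrt z}.
$$

*Proof.* (a) Unless $\zeta=0$, the variable $\|\zeta\|^2/\mathbb E\|\zeta\|^2$ is a convex combination of the variables $\|F\phi\|^2/\operatorname{tr}F\Sigma$. Apply Jensen's inequality.

(b) Write $h(\Sigma)\Delta h(\Sigma)=Y'+Y''-\iota\,\bar\zeta\otimes\bar\zeta$. Here $Y'$ and $Y''$ are the centered averages of $\zeta\otimes\zeta$ restricted to the event $\|\zeta\|^2\le T\sqrt z$ and to its complement. By the min-max principle for singular values, the count at level $u$ is at most the sum of the three counts at level $u/3$.

Lemma B.1 and part (a) give the required bound for $Y'$. For $Y''$, part (a) gives

$$
\mathbb E\,\nu(u/3;Y'')\le\frac{9\,\mathbb E\|Y''\|_2^2}{u^2}\le\frac9{nu^2}\,\mathbb E\big[\|\zeta\|^4\mathbf 1_{\|\zeta\|^2>T\sqrt z}\big]\le\frac{CT^2}{nu^2}\,e^{-c\sqrt z}.
$$

If $\iota=1$, then (16) and part (a) give $(\mathbb E\|\bar\zeta\|^p)^{1/p}\le Cp\sqrt{T/n}$ for $p\ge2$. With $y=nu/T\ge z$, it follows that

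$$
\mathbb P(\|\bar\zeta\|^2>u/3)\le Ce^{-2c\sqrt y}\le Cy^{-2}e^{-c\sqrt y}\le\frac{CT^2}{nu^2}\,e^{-c\sqrt z}.\qquad\square
$$
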